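\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}
\title{Sharp Error Bounds for the Randomized LU Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized LU algorithm of Shabat, Shmueli, Aizenbud and Averbuch approximates an $m\times n$ matrix by pivoting on $k$ of the $l$ columns of a Gaussian sketch. We determine its worst case spectral error under the best choice of pivots. With a suitable rank revealing rule, the algorithm obeys a dimension-free bound of the same form as the bound for the randomized SVD, with the oversampling $l-k$ replaced by $\min\{l-k,(\ln\binom lk)^{1/2}\}$. No pivot rule has a smaller worst case order. For $l=2k$, the error factor drops from $n^{3/2}k^{1/2}$ to the optimal $n^{1/2}$. We then replace the column permutation by a rotation. The error factor of the resulting rank $k$ algorithm is at most the secant of a single principal angle. Its worst case distribution is exactly optimal among all approximations from the range of an $l$-column sketch.
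\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A large matrix is often stored and applied through a product of two thin factors. Randomized methods find such factors in two passes over the data. The first pass multiplies the $m\times n$ matrix $A$ by a random $n\times l$ matrix $G$, and the second projects $A$ onto a subspace extracted from the sketch $AG$. The number $l$ exceeds the desired rank $k$, and the surplus $p=l-k$ is meant to buy accuracy.

Shabat, Shmueli, Aizenbud and Averbuch \cite{SSAA} gave a method of this type whose factors are triangular. It applies a rank revealing LU (RRLU) decomposition to $AG$, stops after $k$ pivots, and then needs only $k$ products with $A^T$. Their main result \cite[Theorem 4.3]{SSAA} states that the factors $L,U$ and the permutations $P,Q$ satisfy
\begin{equation}
\label{eq:old}
\|LU-PAQ\|\le\Big(2\sqrt{2nl\beta^2\gamma^2+1}+2\sqrt{2nl}\,\beta\gamma\,\big(k(n-k)+1\big)\Big)\sigma_{k+1}(A)
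\end{equation}
for $\beta>0$ and $\gamma>1$, with probability at least
\[
\xi=1-\frac{1}{\sqrt{2\pi(p+1)}}\Big(\frac{e}{(p+1)\beta}\Big)^{p+1}-\frac{1}{4(\gamma^2-1)\sqrt{\pi n\gamma^2}}\Big(\frac{2\gamma^2}{e^{\gamma^2-1}}\Big)^{n}.
\]
This is about $kn$ times the bound for the randomized SVD. We ask how much of the loss comes from the analysis, how much from pivoting, and how much from reducing the rank to $k$ before the second pass.

Our first contribution is the exact order of the loss from pivoting. Put
\begin{equation}
\label{eq:pstar}
\Lambda=\ln\binom lk,\qquad p_*=\min\{p,\sqrt\Lambda\},\qquad \tau_j=\Big(\sum_{i>j}\sigma_i(A)^2\Big)^{1/2}.
\end{equation}
We give a rank revealing pivot rule, which looks only at the sketch, for which the algorithm of \cite{SSAA} satisfies
\[
\E\|LU-PAQ\|\le C\Big[\Big(1+\sqrt{k/p_*}\Big)\sigma_{k+1}(A)+\frac{\sqrt k}{p_*}\,\tau_k\Big]
\]
for every $A$. We prove a matching lower bound for all pivot rules and for every sequence of trailing singular values with $\tau_k^2\ge2p\,\sigma_{k+1}^2$. Thus $p_*$ is the amount of oversampling that pivoting is able to use. The rule examines $\binom lk$ subsets. This number does not depend on $m$ or $n$ and is polynomial for fixed $p$, but it is exponential for $l=2k$.

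Our second contribution is that the early reduction of the rank loses nothing in the worst case. If the column permutation is replaced by a rotation, then, at the same order of cost as in \cite{SSAA},
\[
\|LU-PAQ\|\le\sigma_{k+1}(A)/\cos\vartheta .
\]
Here $\vartheta$ is the largest principal angle between the leading $k$-dimensional right singular subspace of $A$ and the range of $G$. The constant $1$ is optimal, even among approximations of rank $l$ from the range of the sketch.

Section \ref{sec:related} compares these statements with earlier work, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} contains the two algorithms, their error bounds and the lower bounds.

\section{Related Work}
\label{sec:related}
Rank revealing factorizations choose $k$ of $l$ columns at the price of a factor of order $\sqrt{k(l-k)}$. See \cite{HongPan,GuEis} for QR and \cite{Pan} for LU. Choosing the columns through the right singular vectors, as we do, goes back to \cite{GKS,HongPan}. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that a real $l\times k$ matrix with orthonormal columns always has a square submatrix of order $k$ whose inverse has norm at most $\sqrt l$. The case $k=2$ is proved in \cite{SP}. We need an estimate of this kind only for a random matrix, but in two norms at once and for all ratios $k/l$. The worst conditioned square submatrix of a Gaussian matrix is studied in \cite{Shmalo}.

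Several randomized LU methods followed \cite{SSAA}. Zhang and Mascagni \cite{ZM} reduce the number of passes. Demmel, Grigori and Rusciano \cite{DGR} improve the bound for the fast variant in \cite{SSAA} by a generalized LU factorization, whose rank exceeds $k$. The methods of \cite{AG,GW,DG} pivot on $A$ itself. For the Gaussian algorithm of \cite{SSAA}, the best benchmark we know is obtained by ignoring the surplus columns. Then \cite[Theorem 9.1]{HMT} gives the error $\mathcal O(\sqrt k\,\tau_k)$ with constant probability. Volume sampling of $k$ columns of $A$ has a guarantee of the same order \cite{DRVW}. For $l=2k$, our bound is $\mathcal O(\tau_k+k^{1/4}\sigma_{k+1})$.

Projection onto the whole range of $AG$ has rank $l$ and takes $l$ products with $A^T$. Halko, Martinsson and Tropp \cite[Theorem 10.6]{HMT} bound its expected error by $(1+\sqrt{k/(p-1)})\sigma_{k+1}+e\sqrt l\,\tau_k/p$. Witten and Cand\`es \cite{WC} found its exact worst case distribution and showed that no other test matrix is better. Epperly and Webber \cite{EW} proved the analogous minimax result for the mean squared Frobenius error. Our lower bounds use the hard instances of \cite{WC}.

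Projection onto the $k$ leading left singular vectors of the sketch was analyzed by Martinsson, Rokhlin and Tygert \cite{MRT}, and again in \cite[Section 4.3]{SSAA}. Their argument already yields the right order $\sqrt{nl}/p$, with a constant about four times too large. The new points in Section \ref{sec:rot} are the exact constant and a lower bound for algorithms whose output is unrestricted.

\section{Preliminaries}
\label{sec:prelim}
Matrices are real and $1\le k<l<n\le m$. We assume that $\operatorname{rank}A>k$, which is the only case with a nonzero error. The spectral and Euclidean norms are written $\|\cdot\|$, and $\Pi_Z$ is the orthogonal projector onto $\range Z$. The columns of $Z$ indexed by $S$ form $Z_S$, and its rows indexed by $S$ form $Z[S]$. We write $\sigma_j=\sigma_j(A)$. The matrix $V_k$ holds $k$ leading right singular vectors of $A$, and $A_\perp=A(I-V_kV_k^T)$. A Gaussian matrix has independent standard normal entries. The letters $C,c$ denote positive absolute constants whose values may change.

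In addition to Eq.~\eqref{eq:pstar}, let $r=\min\{k,p\}$ and $\lambda=\ln(l/r)\ge\ln2$. The estimates $(l/r)^r\le\binom lk\le(el/r)^r$ and $\binom lk\le(k+1)^p$ give the first two of the relations
\begin{equation}
\label{eq:elem}
r\lambda\le\Lambda\le3r\lambda,\qquad\Lambda\le kp,\qquad rl\le2kp .
\end{equation}

\subsection{Rank Revealing Pivots}
Let $Y$ be an $m\times l$ matrix, and let $W=(W_1\ W_2)$ be an orthogonal matrix of its right singular vectors, where $W_1$ holds the leading $k$. For a $k$-subset $S$ with $W_1[S]$ invertible, $W_2[S^c]$ is also invertible, and we define the $p\times k$ matrix
\begin{equation}
\label{eq:K}
K_S=W_2[S^c]^{-1}W_1[S^c]=-\big(W_1[S]^{-1}W_2[S]\big)^T .
\end{equation}
The two expressions agree because the rows of $W$ are orthogonal. The next lemma is essentially in \cite{HongPan}.

\begin{lemma}
\label{lem:K}
We have $(I-\Pi_{Y_S})YW_1=(I-\Pi_{Y_S})YW_2K_S$, and hence
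\[
\|(I-\Pi_{Y_S})Y\|\le\sqrt{1+\|K_S\|^2}\,\sigma_{k+1}(Y).
\]
There is a set $S$ with $\|K_S\|_F^2\le kp$.
\end{lemma}
\begin{proof}
The rows of $W_1-W_2K_S$ outside $S$ vanish. Thus the columns of $Y(W_1-W_2K_S)$ lie in $\range Y_S$, which gives the identity and the inequality. By orthogonality of $W$,
\[
\|K_S\|_F^2=\|W_1[S]^{-1}\|_F^2-k=\|W_1[S^c]W_1[S]^{-1}\|_F^2 .
\]
If $S$ maximizes $|\det W_1[S]|$, the entries of the last matrix are at most $1$ in magnitude by Cramer's rule.
\end{proof}

\subsection{Gaussian and Random Orthogonal Matrices}
\begin{lemma}
\label{lem:gauss}
Let $X$ be an $a\times b$ Gaussian matrix and $H$ a $k\times l$ Gaussian matrix.
\begin{enumerate}
\item[(a)] \cite[Proposition 10.1]{HMT} For fixed $D$ and $F$, $\E\|DXF\|_F^2=\|D\|_F^2\|F\|_F^2$ and $\E\|DXF\|\le\|D\|\|F\|_F+\|D\|_F\|F\|$.
\item[(b)] \cite[Theorem II.13]{DS} For $a\ge b$ and $t>0$, each of the events $\|X\|>\sqrt a+\sqrt b+t$ and $\sigma_b(X)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.
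\item[(c)] \cite{CD}, \cite[Proposition A.3]{HMT} For $t>0$,
\[
\Prob\Big(\|H^\dagger\|\ge\frac{e\sqrt l}{p+1}\,t\Big)\le\frac{t^{-(p+1)}}{\sqrt{2\pi(p+1)}} .
\]
\item[(d)] \cite{Szarek}, \cite[Theorem 1.6]{Wei} If $a=b$ and $1\le i\le a$, then $\sigma_{a+1-i}(X)\le Ci/\sqrt a$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}
For $k=1$, part (c) follows directly from the density of the $\chi_l$ distribution.

We also use standard facts about Wishart matrices \cite{Muirhead}. If $X$ is $a\times j$ Gaussian with $j\le a$, then $\Gamma=X^TX$ has a density proportional to
\begin{equation}
\label{eq:wishart}
(\det\Gamma)^{(a-j-1)/2}e^{-\tr\Gamma/2}\,\mathbf 1_{\Gamma\succ0}.
\end{equation}
Its determinant is a product of independent variables $\chi_a^2,\dots,\chi^2_{a-j+1}$. For a fixed unit vector $v$, $1/(v^T\Gamma^{-1}v)$ has the law $\chi^2_{a-j+1}$.

These facts imply
\begin{equation}
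\label{eq:Hmom}
c\,\frac{\sqrt l}{p}\le\E\|H^\dagger\|\le\frac{e\sqrt l}{p},\qquad\E\|H^\dagger\|_F\le C\sqrt{k/p}.
\end{equation}
For the first inequality, extend $H$ to an $l\times l$ Gaussian matrix and use (d) with $i=p+1$. The second comes from integrating (c). For $p\ge2$, the third follows from $\E\|H^\dagger\|_F^2=k/(p-1)$. For $p=1$, let $H'$ be $H$ without its last row and use $\|H^\dagger\|_F\le\|H^\dagger\|+\|(H')^\dagger\|_F$, which holds by interlacing.

Part (a) transfers to the Haar measure by a well known comparison.
\begin{lemma}
\label{lem:haar}
If $O$ is a Haar orthogonal matrix of order $j$, then $\E\|DOF\|_F^2=\|D\|_F^2\|F\|_F^2/j$ and
\[
\E\|DOF\|\le\sqrt{3/j}\,\big(\|D\|\|F\|_F+\|D\|_F\|F\|\big).
\]
\end{lemma}
\begin{proof}
The entries of $O$ are uncorrelated with variance $1/j$, which gives the identity. Write a square Gaussian matrix in polar form $X=OR$. The factors are independent and $\E R=(\E s)I$, where $s$ is a uniformly chosen singular value of $X$. Since $\E s^2=j$ and $\E s^4=j(2j+1)$, H\"older's inequality gives $\E s\ge\sqrt{j/3}$. Jensen's inequality gives $\E s\cdot\E\|DOF\|\le\E\|DXF\|$.
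\end{proof}

\section{Randomized LU with Optimal Error}
\label{sec:main}
Algorithm \ref{alg:piv} is Algorithm 4.1 of \cite{SSAA} with the column pivots specified. They are chosen to make $K_S$ small in the spectral and the Frobenius norm together. Let
\begin{equation}
\label{eq:score}
d=\min\{r,\lceil\sqrt\Lambda\,\rceil\},\qquad\mu(S)=\max\big\{\|K_S\|,\ \|K_S\|_F/\sqrt d\,\big\},
\end{equation}
with $\mu(S)=\infty$ when $W_1[S]$ is singular.

\begin{algorithm}[H]
\caption{Randomized LU with Optimal Column Pivots}
\label{alg:piv}
\textbf{Input:} An $m\times n$ matrix $A$ and integers $k<l$.\\
\textbf{Output:} Permutations $P,Q$, a lower triangular $m\times k$ matrix $L$ and an upper triangular $k\times n$ matrix $U$.
\begin{algorithmic}[1]
\STATE Draw an $n\times l$ Gaussian matrix $G$ and set $Y\gets AG$.
\STATE Compute the right singular vectors $W$ of $Y$.
\STATE Find the first $k$-subset $S$ that minimizes $\mu(S)$ and set $Z\gets Y_S$.
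\STATE Factor $PZ=L_yU_y$ with row pivoting.
\STATE Set $B\gets L_y^\dagger PA$ and factor $BQ=L_bU$ with column pivoting.
\STATE $L\gets L_yL_b$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Steps 4--6 give $LU=L_yL_y^\dagger PAQ=P\,\Pi_ZAQ$. Hence, for any row pivoting,
\begin{equation}
\label{eq:proj}
\|LU-PAQ\|=\|(I-\Pi_Z)A\| .
\end{equation}
Every implementation of the RRLU step in \cite{SSAA} has this error, with $Z=Y_S$ for some $S$. By Lemma \ref{lem:K}, our choice has $\|K_S\|\le\sqrt{kp}$, so it retains the usual rank revealing guarantee for the columns.
\end{rem}

The next two theorems are the main result.

\begin{theorem}
\label{thm:upper}
For every $A$, the output of Algorithm \ref{alg:piv} satisfies
\begin{equation}
\label{eq:upper}
\E\|LU-PAQ\|\le C\Big[\Big(1+\sqrt{k/p_*}\Big)\sigma_{k+1}+\frac{\sqrt k}{p_*}\,\tau_k\Big].
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:lower}
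Let $\sigma_{k+1}\ge\dots\ge\sigma_n\ge0$ be given, with $\sigma_{k+1}>0$. There is an $m\times n$ matrix $A$ with these trailing singular values such that $Y=AG$ satisfies
\[
\E\min_{|S|=k}\|(I-\Pi_{Y_S})A\|\ge c\Big[\sigma_{k+1}+\frac{\sqrt k}{p_*}\,\tau_l\Big].
\]
\end{theorem}

If $\tau_k^2\ge2p\,\sigma_{k+1}^2$, then $\tau_l^2\ge\tau_k^2/2$ and $\sqrt{k/p_*}\,\sigma_{k+1}\le\sqrt k\,\tau_k/p_*$, so the two bounds have the same order. In particular, for $n\ge2l$ the best worst case ratio of the expected error to $\sigma_{k+1}$ is $\Theta(\sqrt{nk}/p_*)$. This remains true for pivot rules that know $A$. Table \ref{tab} compares the orders.

\begin{table}[H]
\centering
\caption{Order of the bound on $\|LU-PAQ\|/\sigma_{k+1}$ for $n\ge2l$. The first two rows hold with constant probability, and the last two in expectation.}
\label{tab}
\begin{tabular}{lcc}
\hline
 & general $l$ & $l=2k$\\
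\hline
Eq.~\eqref{eq:old}, from \cite{SSAA} & $kn\sqrt{nl}/p$ & $n\sqrt{nk}$\\
Surplus columns ignored \cite{HMT} & $\sqrt{nk}$ & $\sqrt{nk}$\\
Optimal pivots (Theorems \ref{thm:upper}, \ref{thm:lower}) & $\sqrt{nk}/p_*$ & $\sqrt n$\\
Rotation (Theorem \ref{thm:rot}) & $\sqrt{nl}/p$ & $\sqrt{n/k}$\\
\hline
\end{tabular}
\end{table}

\subsection{Computational Cost}
Algorithm \ref{alg:piv} takes $l$ products with $A$ and $k$ products with $A^T$. Apart from Step 3, the remaining work is $\mathcal O(ml^2)$, as in \cite{SSAA}. Step 3 takes $\mathcal O(l^3\binom lk)$ operations on an $l\times l$ matrix. Remark \ref{rem:poly} and Section \ref{sec:rot} describe what can be had without this search.

\subsection{The Upper Bound (Proof of Theorem \ref{thm:upper})}
Lemma \ref{lem:reduce} separates the pivots from the matrix $A$. The point is that $W$ is Haar distributed and independent of the other quantities in the error. Lemmas \ref{lem:second} and \ref{lem:mu} then show that the best pivots beat the bound $\sqrt{kp}$ of Lemma \ref{lem:K} by a factor of order $\sqrt\Lambda$.

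\begin{lemma}
\label{lem:reduce}
Let $Y=AG$, let $S$ be any measurable function of $\range W_1$, and define $\mu(S)$ by Eq.~\eqref{eq:score} with any $1\le d\le r$. Then
\[
\E\|(I-\Pi_{Y_S})A\|\le C\Big[\sqrt{\frac lp}\,\sigma_{k+1}+\frac{\sqrt l}{p}\,\tau_k+\frac{\E\mu(S)}{\sqrt p}\big(\tau_k+\sqrt d\,\sigma_{k+1}\big)\Big].
\]
\end{lemma}
\begin{proof}
The matrix $H=V_k^TG$ is Gaussian and independent of $A_\perp G$. Since $HH^\dagger=I$,
\[
A=A_\perp-A_\perp GH^\dagger V_k^T+YH^\dagger V_k^T .
\]
Put $D=YW_2$ and $F=W_1^TH^\dagger$, so that $YH^\dagger=YW_1F+DW_2^TH^\dagger$. Lemma \ref{lem:K} gives
\begin{equation}
\label{eq:split}
\|(I-\Pi_{Y_S})A\|\le\sigma_{k+1}+\|A_\perp GH^\dagger\|+\|D\|\|H^\dagger\|+\|DK_SF\| .
\end{equation}

Let the columns of $N_H$ be an orthonormal basis of $\ker H$, and let $D'=YN_H=A_\perp GN_H$. The matrix $Y-D'N_H^T$ has rank at most $k$, so the Eckart--Young theorem gives $\|D\|\le\|D'\|$ and $\|D\|_F\le\|D'\|_F$. Given $H$, the matrix $D'$ is distributed as $A_\perp$ times an $n\times p$ Gaussian matrix. Thus $D'$ is independent of $H$, and
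\begin{equation}
\label{eq:Dmom}
\E\|D'\|\le\tau_k+\sqrt p\,\sigma_{k+1},\qquad\E\|D'\|_F\le\sqrt p\,\tau_k .
\end{equation}
By Lemma \ref{lem:gauss}(a) and Eqs.~\eqref{eq:Hmom} and \eqref{eq:Dmom}, the first three terms in Eq.~\eqref{eq:split} have expectation at most $C(\sqrt{l/p}\,\sigma_{k+1}+\sqrt l\,\tau_k/p)$.

For the last term, realize $G$ as $G_0O^T$, where $G_0$ is Gaussian and $O$ is an independent Haar matrix of order $l$. Fix right singular vectors $W_0$ of $AG_0$ and take $W=OW_0$. This choice does not affect $S$, since the nonzero singular values of $Y$ are almost surely simple. Now $W$ is Haar distributed and independent of $G_0$, whereas $D$ and $F$ are functions of $G_0$ alone.

Replace $W$ by $W\diag(O_k,O_p)$, with independent Haar matrices of orders $k$ and $p$. This preserves the law of $W$, the set $S$ and the value $\mu(S)$, and it turns $K_S$ into $O_p^TK_SO_k$. Hence $\E\|DK_SF\|=\E\|DO_p^TK_SO_kF\|$. Applying Lemma \ref{lem:haar} to $O_p$ and then to $O_k$, we obtain
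\[
\E\|DK_SF\|\le\frac{3\,\E\mu(S)}{\sqrt{kp}}\;\E\Big[\big(\|D\|_F+\sqrt d\,\|D\|\big)\big(\|F\|_F+\sqrt d\,\|F\|\big)\Big].
\]
Bound the norms of $D$ and $F$ by those of the independent matrices $D'$ and $H^\dagger$. Since $d\le r\le p$, the first factor then has expectation at most $2\sqrt p\,(\tau_k+\sqrt d\,\sigma_{k+1})$. By Eqs.~\eqref{eq:elem} and \eqref{eq:Hmom}, the second has expectation at most $C\sqrt{k/p}+e\sqrt{rl}/p\le C\sqrt{k/p}$.
\end{proof}

The next lemma uses the second moment method. Each subset is weighted by the likelihood ratio of a translated Wishart law. Translating the Wishart density is a classical device in the study of its smallest eigenvalue \cite{Edelman}. It is useful here because it commutes with taking principal submatrices.

\begin{lemma}
\label{lem:second}
Let $X$ be an $r\times l$ Gaussian matrix, let $d$ be as in Eq.~\eqref{eq:score}, and let $\theta=\epsilon\lambda$ with $0<\epsilon\le1/3600$. With probability at least $1-C\epsilon^2-C/\Lambda$, there is an $r$-subset $S$ with
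\[
\|X_S^{-1}\|^2\le1/\theta\qquad\text{and}\qquad\|X_S^{-1}\|_F^2\le2d/\theta .
\]
\end{lemma}
\begin{proof}
We may assume that $\Lambda$, and hence $l$, exceeds a large absolute constant. For $j\le r$, let $w_j$ be the normalized density \eqref{eq:wishart} with $a=r$. For $|J|=j$, put
\[
\Gamma_J=X_J^TX_J,\qquad\phi_J=\frac{w_j(\Gamma_J-\theta I)}{w_j(\Gamma_J)},\qquad\phi_\emptyset=1 .
\]
Then $\E\phi_J=1$, and $\phi_J=0$ unless $\Gamma_J\succ\theta I$. For $j<r$, the exponent in Eq.~\eqref{eq:wishart} is nonnegative, and therefore
\begin{equation}
\label{eq:crude}
\phi_J\le e^{j\theta/2},\qquad a_j:=\E\phi_J^2\le e^{j\theta/2}.
\end{equation}

Let $J\subset S$ with $|S|=r$. Weighting by $\phi_S$ changes the law of $\Gamma_S$ to that of $\Gamma_S+\theta I$, and so it changes the law of $\Gamma_J$ to that of $\Gamma_J+\theta I$. Also, $\E[\phi_S\mid X_J]$ depends only on $\Gamma_J$, by rotation invariance. Hence $\E[\phi_S\mid X_J]=\phi_J$. Conditioning on the common columns of two distinct $r$-subsets gives
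\begin{equation}
\label{eq:pair}
\E\,\phi_S\phi_{S'}=a_{|S\cap S'|}.
\end{equation}
There are $e^\Lambda$ subsets of size $r$. Define
\[
\Phi=e^{-\Lambda}\sum_{|S|=r}\min\{\phi_S,e^{\Lambda/2}\}\,\mathbf 1\{\tr\Gamma_S^{-1}\le2d/\theta\}.
\]
A subset with the required properties exists whenever $\Phi>0$, and
\[
\Prob(\Phi=0)\le\E(\Phi-1)^2=2(1-\E\Phi)+(\E\Phi^2-1).
\]
We bound both terms by $C\epsilon^2+C/\Lambda$.

\medskip\noindent\emph{First moment.} Fix $S$ and write $\Gamma=\Gamma_S$. Then
\begin{equation}
\label{eq:first}
1-\E\Phi\le e^{-\Lambda/4}\,\E\phi_S^{3/2}+\Prob\big(\tr(\Gamma+\theta I)^{-1}>2d/\theta\big).
\end{equation}
By translation and H\"older's inequality,
\begin{align*}
\E\phi_S^{3/2}&=e^{r\theta/4}\,\E\Big(\frac{\det(\Gamma+\theta I)}{\det\Gamma}\Big)^{1/4}\\
&\le e^{r\theta/4}\big(\E\det(\Gamma+\theta I)\big)^{1/4}\big(\E(\det\Gamma)^{-1/3}\big)^{3/4}.
\end{align*}
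Expansion in principal minors gives $\E\det(\Gamma+\theta I)=\sum_i\binom ri\theta^ir!/i!\le r!\,e^{r\theta}$. Moreover, $\E(\chi_i^2)^{-1/3}$ is finite for $i=1,2$ and at most $(i-2)^{-1/3}$ for $i\ge3$, so $\E(\det\Gamma)^{-1/3}\le C(r^2/r!)^{1/3}$. Thus $\E\phi_S^{3/2}\le C\sqrt r\,e^{r\theta/2}$. Since $r\theta\le\epsilon\Lambda$ and $r\le2\Lambda$, the first term in Eq.~\eqref{eq:first} is at most $C/\Lambda$.

The second term vanishes if $d=r$. Otherwise $d\ge\sqrt\Lambda\ge6$. Let $\Gamma'$ be the leading principal submatrix of $\Gamma$ of order $r-d$. Interlacing gives $\tr(\Gamma+\theta I)^{-1}\le d/\theta+\tr(\Gamma')^{-1}$. Each diagonal entry of $(\Gamma')^{-1}$ has the law $1/\chi^2_{d+1}$, whose $L^2$ norm is $((d-1)(d-3))^{-1/2}\le2/d$. By Markov's inequality, the second term is at most $(2r\theta/d^2)^2\le4\epsilon^2$.

\medskip\noindent\emph{Second moment.} Let $j$ be the size of the intersection of two independent uniform $r$-subsets. By Eq.~\eqref{eq:pair},
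\[
\E\Phi^2\le e^{-\Lambda/2}+\E[a_j\mathbf 1_{j<r}].
\]
Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{Hoeffding} gives
\begin{equation}
\label{eq:hyper}
\E e^{\eta j}\le\big(1+e^{-\lambda}(e^\eta-1)\big)^r,\qquad\eta\ge0 .
\end{equation}
If $r\le l^{1/4}$, then Eqs.~\eqref{eq:crude} and \eqref{eq:hyper} yield
\[
\E[a_j\mathbf 1_{j<r}]\le\exp(r^2e^{\theta/2}/l)\le\exp(l^{-3/8})\le1+C/\Lambda,
\]
because $\Lambda\le l^{1/4}\ln l$.

Suppose that $r>l^{1/4}$. Then $\theta\le4\ln r$ and $r$ is large, so $\theta\le r/400$ and $\eta_0:=10^4\theta^2/r\le1$. Take $\eta=\lambda$ in Eq.~\eqref{eq:hyper} and use $2-e^{-\lambda}\le e^{0.6\lambda}$, which holds for $\lambda\ge\ln2$. This gives $\Prob(j>3r/4)\le e^{-0.15r\lambda}$. By Eq.~\eqref{eq:crude}, the range $3r/4<j<r$ contributes at most $e^{-0.1r\lambda}\le C/\Lambda$.

For $j\le3r/4$, Lemma \ref{lem:gauss}(b) with $t=\sqrt r/30$ shows that $\Gamma_J\succeq(r/100)I$ except with probability $e^{-r/1800}$. If all the eigenvalues $x_i$ of a $j\times j$ matrix $\Gamma$ are at least $r/100$, then
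\[
\frac{w_j(\Gamma-\theta I)^2}{w_j(\Gamma)\,w_j(\Gamma-2\theta I)}=\prod_{i=1}^j\Big(1+\frac{\theta^2}{x_i(x_i-2\theta)}\Big)^{(r-j-1)/2}\le e^{\eta_0j}.
\]
The function $w_j(\Gamma-2\theta I)$ has integral $1$. Using Eq.~\eqref{eq:crude} on the exceptional event, we get
\[
a_j\le e^{\eta_0j}+e^{j\theta}e^{-r/1800}.
\]
Finally, Eq.~\eqref{eq:hyper} gives
\[
\E e^{\eta_0j}\le\exp\big(2\cdot10^4\epsilon^2\lambda^2e^{-\lambda}\big)\le1+C\epsilon^2,\qquad\E e^{j\theta}\le e^{\epsilon r},
\]
where the second estimate uses $e^{\epsilon\lambda}-1\le\epsilon(e^\lambda-1)$. Since $e^{-r/3600}\le C/l\le C/\Lambda$, we conclude that $\E\Phi^2\le1+C\epsilon^2+C/\Lambda$.
\end{proof}

\begin{lemma}
\label{lem:mu}
If $W$ is Haar distributed, then $\E\min_S\mu(S)^2\le Ckp/\Lambda$.
\end{lemma}
\begin{proof}
One of $W_1,W_2$ has $r$ columns. Realize it as $X^T(XX^T)^{-1/2}$, with $X$ as in Lemma \ref{lem:second}. The inverses of its square submatrices of order $r$ are $(XX^T)^{1/2}X_J^{-T}$. By the corresponding expression in Eq.~\eqref{eq:K},
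\[
\min_S\mu(S)\le\|X\|\min_{|J|=r}\max\big\{\|X_J^{-1}\|,\ \|X_J^{-1}\|_F/\sqrt d\,\big\}.
\]
We have $\|X\|\le3\sqrt l$ except with probability $e^{-l/2}\le C/\Lambda$. Also, $l/\lambda\le6kp/\Lambda$ by Eq.~\eqref{eq:elem}. For $t\ge3600$, Lemma \ref{lem:second} with $\epsilon=1/t$ therefore gives
\[
\Prob\big(\min_S\mu(S)^2>108\,t\,kp/\Lambda\big)\le Ct^{-2}+C/\Lambda .
\]
By Lemma \ref{lem:K}, this probability is zero for $t\ge\Lambda$. Integration over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The set chosen in Step 3 depends only on $\range W_1$, which is uniformly distributed. Lemma \ref{lem:mu} gives $\E\mu(S)/\sqrt p\le C\sqrt{k/\Lambda}$, and $d\le C\sqrt\Lambda$. By Eq.~\eqref{eq:proj} and Lemma \ref{lem:reduce},
\[
\E\|LU-PAQ\|\le C\Big[\Big(\sqrt{\frac lp}+\frac{\sqrt k}{\Lambda^{1/4}}\Big)\sigma_{k+1}+\Big(\frac{\sqrt l}{p}+\sqrt{\frac k\Lambda}\,\Big)\tau_k\Big].
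\]
Now $\sqrt{l/p}\le1+\sqrt{k/p}$ and $\sqrt l/p\le\sqrt k/p+1/\sqrt p$. Since $1/\sqrt p\le\sqrt{k/\Lambda}$ by Eq.~\eqref{eq:elem}, we obtain Eq.~\eqref{eq:upper}.
\end{proof}

\begin{rem}
With probability at least $\xi$, $\|G\|\le\sqrt{2n}\,\gamma$ and $\|H^\dagger\|\le\sqrt l\,\beta$ (see \cite{MRT,SSAA}). On this event, Eq.~\eqref{eq:split} bounds the error by $(1+(2+\sqrt{kp})\sqrt{2nl}\,\beta\gamma)\sigma_{k+1}$. Thus Algorithm \ref{alg:piv} also improves on Eq.~\eqref{eq:old} at every confidence level.
\end{rem}

\begin{rem}
\label{rem:poly}
The strong rank revealing QR algorithm \cite{GuEis}, applied to $W_1^T$, finds $S$ with $\|K_S\|_F\le2\sqrt{kp}$ in polynomial time. For these pivots, Lemma \ref{lem:reduce} with $d=1$ bounds the expected error by $C\sqrt k\,\tau_k$.
\end{rem}

\subsection{Sharpness of the Bound (Proof of Theorem \ref{thm:lower})}
\begin{proof}
Let $\Sigma=\diag(\sigma_{k+1},\dots,\sigma_n)$ and $A=\diag(MI_k,\Sigma)$, with $M$ large. Zero rows may be appended without changing any error. Split $G$ into its first $k$ rows $H$ and the remaining rows $G'$, and put $E_S=\Sigma G'_SH_S^{-1}$. For a unit vector $u$, the vector $x=(-E_S^Tu/M,\ u)$ is orthogonal to the columns of $Y_S$. It satisfies $\|A^Tx\|\ge\|E_S^Tu\|$, and $\|x\|\to1$ as $M\to\infty$. By Fatou's lemma,
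\[
\liminf_{M\to\infty}\E\min_S\|(I-\Pi_{Y_S})A\|\ge\E\min_S\|E_S\| .
\]
Every rank $k$ approximation has error at least $\sigma_{k+1}$. It is therefore enough to bound $\max\{\sigma_{k+1},\E\min_S\|E_S\|\}$ from below by both $c\sqrt{k/\Lambda}\,\tau_k$ and $c\sqrt k\,\tau_l/p$.

For the first bound, let $t=k\tau_k^2/(8\Lambda)$. There is nothing to prove if $t<\sigma_{k+1}^2$, so assume the opposite. The density $w$ of $H_S^TH_S$ has exponent $-1/2$ in Eq.~\eqref{eq:wishart}. Hence $w(\Gamma+\Delta)\le e^{-\tr\Delta/2}w(\Gamma)$ for $\Gamma\succ0$ and $\Delta\succeq0$, and integration gives $\Prob(H_S^TH_S\succeq\Delta)\le e^{-\tr\Delta/2}$. We condition on $G'$ and take $\Delta=(\Sigma G'_S)^T(\Sigma G'_S)/t$. This yields
\[
\Prob(\|E_S\|^2\le t)\le\E e^{-\|\Sigma G'_S\|_F^2/(2t)}=\prod_{i>k}\Big(1+\frac{\sigma_i^2}{t}\Big)^{-k/2}\le e^{-k\tau_k^2/(4t)}=e^{-2\Lambda}.
\]
By a union bound, $\min_S\|E_S\|>\sqrt t$ with probability at least $1-e^{-\Lambda}\ge1/2$.

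For the second bound we argue as in \cite{WC}. Padding $H_S^{-1}$ with zero rows gives a right inverse of $H$, which differs from $H^\dagger$ by a matrix with columns in $\ker H=\range N_H$. Let $\Pi$ project onto $\range(\Sigma G'N_H)$. Then
\[
(I-\Pi)E_S=(I-\Pi)\Sigma G'H^\dagger\qquad\text{for every }S .
\]
If $v$ is a leading right singular vector of $H^\dagger$, then $G'H^\dagger v=\|H^\dagger\|g$, where $g$ is a Gaussian vector independent of $(H,\Pi)$. Since $\Pi$ has rank at most $p$, $\|(I-\Pi)\Sigma\|_F\ge\tau_l$. For any fixed $D$, comparison of the second and fourth moments gives $\E\|Dg\|\ge\|D\|_F/\sqrt3$. By Eq.~\eqref{eq:Hmom},
\[
\E\min_S\|E_S\|\ge\frac{\tau_l}{\sqrt3}\,\E\|H^\dagger\|\ge c\,\frac{\sqrt k}{p}\,\tau_l .\qedhere
\]
\end{proof}

\subsection{Randomized LU with a Rotated Sketch}
\label{sec:rot}
Theorem \ref{thm:lower} shows that further progress requires combining the columns of the sketch. Algorithm \ref{alg:rot} does so with the singular vectors, as in \cite{MRT}, after orthonormalizing the test matrix. It takes $l$ products with $A$, $k$ products with $A^T$ and $\mathcal O(ml^2)$ further operations.

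\begin{algorithm}[H]
\caption{Randomized LU with a Rotated Sketch}
\label{alg:rot}
\textbf{Input and output:} As in Algorithm \ref{alg:piv}.
\begin{algorithmic}[1]
\STATE Draw an $n\times l$ Gaussian matrix $G$ and compute an orthonormal basis $\Omega$ of its range.
\STATE Set $Y\gets A\Omega$ and compute $k$ leading right singular vectors $W_1$ of $Y$.
\STATE Set $Z\gets YW_1$ and perform Steps 4--6 of Algorithm \ref{alg:piv}.
\end{algorithmic}
\end{algorithm}

\subsubsection{Error bound}
\begin{theorem}
\label{thm:rot}
For every $\Omega$ with orthonormal columns such that $\kappa=1/\sigma_k(V_k^T\Omega)$ is finite, Steps 2 and 3 of Algorithm \ref{alg:rot} give
\begin{equation}
\label{eq:sec}
\|LU-PAQ\|\le\kappa\,\sigma_{k+1}.
\end{equation}
For the matrix $\Omega$ of Step 1, the law of $\kappa$ depends only on $n,k,l$, and for $t>0$,
\begin{equation}
\label{eq:kappa}
\E\kappa\le\frac{e\sqrt{l(n-k+1)}}{p},\qquad\Prob\Big(\kappa\ge\frac{e\sqrt{l(n-k+1)}}{p+1}\,t\Big)\le t^{-(p+1)}.
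\end{equation}
\end{theorem}

Since $\kappa\le\|G\|\|(V_k^TG)^\dagger\|$, the error is at most $\sqrt{2nl}\,\beta\gamma\,\sigma_{k+1}$ with probability at least $\xi$. This divides the right side of Eq.~\eqref{eq:old} by more than $2k(n-k)+4$. The proof rests on a lemma about the small eigenvalues of a block matrix, which needs no spectral gap.

\begin{lemma}
\label{lem:block}
Let $N=\begin{pmatrix}N_{11}&N_{12}\\N_{12}^T&N_{22}\end{pmatrix}\succeq0$ with $N_{11}\succ0$. Put $R=N_{11}^{-1/2}N_{12}$ and $\Xi=N_{22}-R^TR$, and assume that $\Xi+s^{-2}R^TR\preceq I$ for some $s>0$. If $x=(x_1,x_2)$ is orthogonal to all eigenvectors of $N$ with eigenvalues greater than $1$, then
\[
x_1^TN_{11}x_1\le\|x_1\|^2+s^2\|x_2\|^2 .
\]
\end{lemma}
\begin{proof}
The claim is immediate if $N\preceq I$. Otherwise, let the diagonal matrix $\Theta\succ I$ hold the eigenvalues greater than $1$, and let $E=\binom{E_1}{E_2}$ hold the corresponding orthonormal eigenvectors. Put $T_i=E_i(\Theta-I)^{1/2}$. Since $N-I\preceq E(\Theta-I)E^T$, we have $N_{11}-I\preceq T_1T_1^T$. Since $E^Tx=0$, we have $T_1^Tx_1=-T_2^Tx_2$. Thus
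\[
x_1^T(N_{11}-I)x_1\le\|T_2^Tx_2\|^2,
\]
and it remains to prove that $\|T_2\|\le s$.

Let $F=(N_{11}^{1/2}\ \ R)$. Then $N=F^TF+\diag(0,\Xi)$ with $\Xi\succeq0$, so $J=FE\Theta^{-1/2}$ has norm at most $1$. The second block row of $NE=E\Theta$ reads $R^TJ\Theta^{1/2}+\Xi E_2=E_2\Theta$. Multiplying it on the right by $\Theta^{-1}(\Theta-I)^{1/2}$ gives
\begin{equation}
\label{eq:stein}
T_2=\Xi T_2\Theta^{-1}+R^TJ(I-\Theta^{-1})^{1/2}.
\end{equation}
Choose unit vectors $u,v$ with $u^TT_2v=\|T_2\|$, and set
\[
a_1=\|\Xi u\|,\quad a_2=\|Ru\|/s,\quad b_1=\|\Theta^{-1}v\|,\quad b_2=\|(I-\Theta^{-1})^{1/2}v\| .
\]
From $\Xi^2\preceq\Xi$ and $\Theta^{-2}\preceq\Theta^{-1}$ we get $a_1^2+a_2^2\le1$ and $b_1^2+b_2^2\le1$. Hence $a_1b_1+a_2b_2\le1$, and Eq.~\eqref{eq:stein} yields
\[
(1-a_1b_1)\|T_2\|\le s\,a_2b_2\le s\,(1-a_1b_1).
\]
Since $b_1<1$, we may divide by $1-a_1b_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rot}]
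Scale $A$ so that $\sigma_{k+1}=1$. In the basis of the left singular vectors, $AA^T\preceq\diag(\Sigma_1^2,I)$, where $\Sigma_1=\diag(\sigma_1,\dots,\sigma_k)$. Let $N=YY^T$. Its leading block satisfies
\[
N_{11}=\Sigma_1V_k^T\Omega\Omega^TV_k\Sigma_1\succeq\kappa^{-2}\Sigma_1^2\succ0 .
\]
Fix $\rho>\kappa\ge1$. Since $\Omega\Omega^T\preceq I$,
\begin{equation}
\label{eq:sandwich}
N\preceq AA^T\preceq\diag(\rho^2N_{11},I).
\end{equation}
The Schur complement of the leading block of $\diag(\rho^2N_{11},I)-N$ is positive semidefinite, that is, $N_{22}+R^TR/(\rho^2-1)\preceq I$. This is the hypothesis of Lemma \ref{lem:block} with $s^2=1-\rho^{-2}$.

Let $x\perp\range Z$. The range of $Z$ is spanned by $k$ leading eigenvectors of $N$, and $\sigma_{k+1}(Y)\le1$, so the lemma applies to $x$. Together with Eq.~\eqref{eq:sandwich}, it gives
\[
\|A^Tx\|^2\le\rho^2\big(\|x_1\|^2+s^2\|x_2\|^2\big)+\|x_2\|^2=\rho^2\|x\|^2 .
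\]
Letting $\rho\to\kappa$ and using Eq.~\eqref{eq:proj} proves Eq.~\eqref{eq:sec}.

For Eq.~\eqref{eq:kappa}, write a $k\times n$ Gaussian matrix as $\Gamma^{1/2}O$, where $O$ has orthonormal rows and is independent of the Wishart matrix $\Gamma$. Let $O_1$ consist of the first $l$ columns of $O$. By rotation invariance we may take $\kappa=1/\sigma_k(O_1)$. Choose a unit vector $v$, depending only on $O$, with $\|O_1^Tv\|=1/\kappa$. The matrix $H=\Gamma^{1/2}O_1$ is Gaussian and $\|H^T\Gamma^{-1/2}v\|=1/\kappa$. Therefore
\[
\|H^\dagger\|\ge\kappa/\chi,\qquad\chi^2=1/(v^T\Gamma^{-1}v),
\]
where $\chi^2$ has the law $\chi^2_{n-k+1}$ and is independent of $\kappa$. We have $\E\chi^{-1}\ge(n-k+1)^{-1/2}$ and $\Prob(\chi^2\le n-k+1)\ge1/2$. The two estimates now follow from Eq.~\eqref{eq:Hmom} and Lemma \ref{lem:gauss}(c).
\end{proof}

\subsubsection{Optimality}
Consider a randomized algorithm that sees $A$ through two products. The first is $A\Omega'$, where the $n\times l$ matrix $\Omega'$ is drawn from any distribution that does not depend on $A$. The second is $A^T\Psi$, where the $m\times q$ matrix $\Psi$ may depend on the first product. The output $\widehat A$ may have any rank. In the next theorem, $\kappa$ has the law described in Theorem \ref{thm:rot}.

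\begin{theorem}
\label{thm:minimax}
(a) If the columns of $\widehat A$ always lie in $\range(A\Omega')$, then for every $t>0$,
\[
\sup_A\Prob\big(\|A-\widehat A\|>t\,\sigma_{k+1}(A)\big)\ge\Prob(\kappa>t).
\]
(b) For any output, if $m\ge l+q+2$, then
\[
\sup_A\frac{\E\|A-\widehat A\|}{\sigma_{k+1}(A)}\ge\Big(1-\frac{q+1}{m-l}\Big)\E\kappa .
\]
\end{theorem}

Algorithm \ref{alg:rot} attains equality in (a) for all $t$ at once, with rank $k$ and $q=k$. By (b), its worst case expected error is within a factor $1+o(1)$ of that of any algorithm in this class with $q=o(m-l)$.

\begin{proof}
Fix the random choices of the algorithm. By giving it more information, we may assume that $\Omega'$ has $l$ orthonormal columns. Take $A=OD$ with $D=I+(M-1)V_kV_k^T$ and $M>1$. Here $O$ ($m\times n$) and $V_k$ ($n\times k$) are independent and uniformly distributed with orthonormal columns. Then $\sigma_{k+1}(A)=1$, and $\kappa=1/\sigma_k(V_k^T\Omega')$ has the stated law. It suffices to bound the error on average over $A$.

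There is a unit vector $y\perp\range\Omega'$ whose distance from $\range V_k$ is at most $1/\kappa$. If $\kappa=1$, any such unit vector will do. Otherwise, take a unit $v\in\range V_k$ with $\|\Pi_{\Omega'}v\|=1/\kappa$ and normalize $(I-\Pi_{\Omega'})v$. It follows that $\|D^{-1}y\|^2\le\kappa^{-2}+M^{-2}$.

Let $Y=A\Omega'$ and $z=(I-\Pi_Y)Ay$. The vector $OD^{-1}y$ is orthogonal to $\range Y$ and has inner product $1$ with $Ay$. Hence
\begin{equation}
\label{eq:z}
\|z\|\ge(\kappa^{-2}+M^{-2})^{-1/2}.
\end{equation}
In case (a), $\|A-\widehat A\|\ge\|z\|$, and we let $M\to\infty$.

For (b), condition on $D$ and $Y$. Then $\Psi$, $y$ and $\|z\|$ are fixed, and $z$ is uniform on a sphere in $(\range Y)^\perp$, which has dimension $m-l$. Fix a subspace $\mathcal R$ of dimension $m-l-q$ orthogonal to the columns of $Y$ and $\Psi$, and let $\Pi$ project onto it. Condition also on $(I-\Pi)O$. This determines $A^T\Psi$ and hence $\widehat A$, while the direction of $\Pi Ay=\Pi z$ is still uniform in $\mathcal R$.

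Let $\zeta$ be the distance from $\Pi z$ to a line through the origin of $\mathcal R$ that contains $\Pi\widehat Ay$. Then $\zeta\le\|A-\widehat A\|$, $\zeta\le\|z\|$ and
\[
\E[\zeta^2\mid D,Y]=\frac{m-l-q}{m-l}\cdot\frac{m-l-q-1}{m-l-q}\,\|z\|^2 .
\]
Since $\zeta\ge\zeta^2/\|z\|$, we get $\E[\zeta\mid D,Y]\ge\big(1-\frac{q+1}{m-l}\big)\|z\|$. Equation \eqref{eq:z} and monotone convergence as $M\to\infty$ give (b).
\end{proof}

\section*{Conclusion}
With the best pivots, the randomized LU algorithm of \cite{SSAA} has worst case error $\Theta(\sqrt{nk}/p_*)\,\sigma_{k+1}$ for $n\ge2l$. It obeys a bound that depends only on the trailing singular values and on the effective oversampling $p_*$. A rotation in place of the column permutation recovers all of the oversampling, and its worst case error distribution is exactly minimax among approximations from the range of the sketch. We have not determined whether the term $\sqrt{k/p_*}\,\sigma_{k+1}$ in Theorem \ref{thm:upper} is needed when the trailing singular values decay rapidly. We also give no polynomial time rule that attains that theorem when $k$ and $p$ are both large.

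\end{document}
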